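\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bc}{\mathbf{c}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{The Exact Threshold for Free Riding\\on Bandit Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several agents face the same multi-armed bandit, and one of them, the free rider, sees the actions and rewards of the others. Jung, Kannan, and Lutz showed that the free rider can have $O(1)$ regret if some self-reliant agent either samples every arm well beyond the optimal rate or satisfies a tail bound on its realized regret. We show that an ordinary bound on expected regret is enough. A single policy, told nothing about the gaps or the other agents' algorithms, has $O(1)$ regret whenever some self-reliant agent has expected regret $T^{o(1)}$ on every bandit with rewards in $[-1,1]$. More generally, self-reliant agents with regret bounds $T^{1-\beta_p+o(1)}$ guarantee bounded regret to a free rider if and only if $\sum_p\beta_p\geq 1$. Below this threshold, the best possible guarantee is a fraction $1-\sum_p\beta_p$ of the optimal single-agent regret. We also find the sharp form of the earlier sample-count assumption.

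For linear contextual bandits, we obtain $O(1)$ regret when the free rider's context is spanned by the contexts of logarithmic-regret agents who share its optimal arm and whose mean rewards are below the maximum possible value. The coefficients of the linear combination may be arbitrarily large, and the gap arbitrarily small.
\end{abstract}

\section{Introduction}

A decision maker who does not know which option is best has to try inferior ones from time to time, and those trials have a cost. If the results are public, someone else can use them without paying. A hospital can read the outcomes that another hospital reports for competing treatments, and a retailer can watch which of a rival's products sell. But the party being watched has no reason to experiment more than its own interests require. We ask whether that minimal amount of experimentation is already enough for the observer.

In the stochastic bandit model, the minimal amount is known exactly. A policy is \emph{consistent} if its expected regret over $T$ rounds is at most $T^{o(1)}$ on every bandit. Such a policy must pull each suboptimal arm $i$ at least about $(\ln T)/K_i$ times, where $K_i$ is a Kullback--Leibler divergence~\cite{LR85,BK96}, and there are policies that pull it no more often than that~\cite{HT15,GHMS22}. For rewards in $[-1,1]$ we have $1/K_i\leq 2/\Delta_i^2$, where $\Delta_i$ is the gap between arm $i$ and the best arm.

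Jung, Kannan, and Lutz~\cite{JKL20} introduced a model in which a \emph{free rider} observes \emph{self-reliant} agents, who learn only from their own pulls. Their main full-information theorem (Theorem~6 there) gives the free rider $O(1)$ regret if some agent has pulled every arm $\gamma\ln t$ times by round $t$, except with probability $O((\log t)^{-w})$. It requires $w>2$ and $\gamma>8/\Delta^2$, where $\Delta$ is the smallest gap, and the free rider must be given $\gamma$.\footnote{The constant printed in that theorem is $2\ln(2)/\Delta^2$. Its proof counts samples against $\log_2t$ and uses Hoeffding's inequality for an interval of length one. With natural logarithms and rewards in $[-1,1]$, the same proof gives $8/\Delta^2$, in agreement with Theorem~9 of~\cite{JKL20}.} No asymptotically optimal agent explores that much. Their Theorem~7, which needs only the agent's actions, assumes instead that linear realized regret has probability $O(T^{-w})$ for some $w>1$. This does not follow even from asymptotically optimal expected regret.

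Consistency alone is a borderline assumption. A consistent agent may favor the wrong arm at time $t$ with probability $t^{-1+o(1)}$, so the cost of imitating it need not be summable. Its sample counts may also fall short of $(\ln t)/K_i$ by an unbounded amount, so the free rider cannot afford to complete a full round of exploration. Our free rider therefore uses confidence intervals that are too narrow for a lone learner. It goes wrong mainly when two things happen together: the observed agent neglects the best arm, and logarithmically many samples of that arm look poor. These events may be strongly correlated. However, the agent must also be consistent on a second bandit, where the best arm is slightly worse but still the best. There the joint event has probability at most $t^{-1+o(1)}$, and the poor samples make it polynomially more likely there than on the true bandit. Its true probability is thus $O(t^{-1-\rho})$ for some $\rho>0$, which is summable.

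\paragraph{Our results:}
Call a self-reliant agent a \emph{learner with rate $\beta$} if its regret is at most $T^{1-\beta+o(1)}$ on every bandit.

\begin{itemize}
\item One fixed policy has $O(1)$ regret on every bandit whenever the other agents include learners of total rate $B\geq1$ (Theorem~\ref{thm:main}). One consistent learner suffices, and so do two learners with $O(\sqrt T)$ regret. The remaining agents may choose arms arbitrarily, and the free rider need not know who the learners are.

\item The threshold $B=1$ is exact. For $B<1$, the free rider can achieve $1-B$ times the optimal single-agent regret, and for some learners no consistent free rider does better (Theorems~\ref{thm:main} and~\ref{thm:threshold}).

\item Against any self-reliant agents whatsoever, we determine the optimal regret of a consistent free rider up to $o(\log T)$ (Theorem~\ref{thm:shortfall}). In the sample-count assumption of~\cite{JKL20}, the conditions $\gamma>8/\Delta^2$ and $w>2$ can be replaced by $\gamma_i>1/K_i$ and $w>1$, and the free rider needs no parameter. Both thresholds are sharp (Corollary~\ref{cor:counts}).

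\item At $B=1$, some reliance on the learner is unavoidable. A free rider that stays consistent whatever the other agent does has unbounded regret alongside some consistent learner (Theorem~\ref{thm:trust}).

\item For linear contextual bandits, we reduce the sample counts required in~\cite{JKL20} by a factor of at least four. We also give a spanning condition under which no assumption on sample counts is needed (Theorem~\ref{thm:context}).
\end{itemize}

\paragraph{Related work:}
To our knowledge, the theorems of~\cite{JKL20} are the strongest earlier guarantees for a free rider who observes the rewards of self-reliant agents. Celis and Salehi~\cite{CS17} study confidence bounds computed from neighbors' samples. Degenne, Garcelon, and Perchet~\cite{DGP18} obtain bounded regret from free observations that arrive at a linear rate, and Gur and Momeni~\cite{GM19} study regret rates under general information arrival processes. Hou, Zhong, and Tan~\cite{HZT26} give the learner a logarithmic budget of free pulls to allocate itself. In leader--follower protocols such as that of Wang et al.~\cite{WPAJR20}, one agent does the exploring, but its algorithm is part of the design. We know the observed agents only through their expected regret. Work on inverse bandits~\cite{GAGMP22,PMV26} has a different goal, namely estimating rewards or beliefs from a learner's actions. For contextual bandits, Hao, Lattimore, and Szepesv\'ari~\cite{HLS20} and Kang and Kumar~\cite{KK23} prove bounded regret for a central decision maker under spanning conditions. In our model, those conditions would ask that every arm be optimal for a spanning set of contexts. Ours concerns only the free rider's optimal arm.

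Our stochastic policy is the empirical KL-UCB rule of Capp\'e et al.~\cite{CGMMS13}, run on pooled data with less exploration. Salomon, Audibert, and El Alaoui~\cite{SAE11} analyze under-exploring UCB policies for a single agent and extend the classical lower bound to policies with polynomial regret. Fan and Glynn~\cite{FG21} use changes of measure to show that optimal algorithms have heavy regret tails; see also Panda and Agrawal~\cite{PA26}. The main new step here is Lemma~\ref{lem:under}, which changes the distribution of the best arm in order to bound the observer's error probability from above, for an arbitrary learner.

\section{Preliminaries}

\subsection*{Stochastic Model}

We use the full-information model of~\cite{JKL20}. A \emph{bandit} $\D=(D_1,\ldots,D_k)$ consists of $k\geq2$ distributions on $[-1,1]$, with means $\mu_i$ and a unique optimal arm $i^*$. Put $\mu^*=\mu_{i^*}$, $\Delta_i=\mu^*-\mu_i$, and $\Delta=\min_{i\neq i^*}\Delta_i$. In every round, each of $n$ players pulls an arm and receives a fresh sample from its distribution. A \emph{policy} chooses arms using private randomness and all players' actions and rewards from earlier rounds. A \emph{profile} assigns a policy to every player. A policy is \emph{self-reliant} if it ignores the other players, so the histories of self-reliant players are mutually independent.

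Let $N_{p,i}^t$ count the pulls of arm $i$ by player $p$ in the first $t$ rounds. The \emph{regret} of $p$ is $R_p^T=\sum_i\Delta_i\E[N_{p,i}^T]$. Player~1 is the free rider. We write
\[
M_i^t=\sum_{p=1}^nN_{p,i}^t\qquad\text{and}\qquad N_{-1,i}^t=M_i^t-N_{1,i}^t
\]
for the pooled count and the other players' count. Order the rewards from arm $i$ by round, and within a round by player. As usual, we may regard them as the initial entries of an infinite i.i.d.\ sequence $X_{i,1},X_{i,2},\ldots$. Let $\hat D_{i,s}$ be the empirical distribution of the first $s$ entries.

A \emph{learner with rate} $\beta\in(0,1]$ is a player whose policy is self-reliant and has regret at most $T^{1-\beta+o(1)}$ on every bandit. Player~1 is \emph{consistent in a profile} if, under that profile, $R_1^T\leq T^{o(1)}$ on every bandit. Throughout, $O(\cdot)$ and $o(\cdot)$ terms may depend on the bandit and the profile.

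For a sequence of counts $N=(N^t)_{t\geq1}$, a number $\gamma\geq0$, and $T\leq\infty$, define the \emph{shortfall}
\[
S^T(N,\gamma)=\sup_{1\leq t\leq T}\,(\gamma\ln t-N^t)_+\,.
\]
It measures how many extra samples would keep the count above $\gamma\ln t$. We abbreviate $S^T(N_{-1,i},\gamma)$ to $S_i^T(\gamma)$.

For a distribution $D$ on $[-1,1]$ and $m\in[-1,1)$, let
\[
K(D,m)=\sup_{0\leq\lambda<1}\E_{X\sim D}\ln\left(1-\lambda+\lambda\,\frac{1-X}{1-m}\right).
\]
As a supremum of continuous nondecreasing functions of $m$, this is nondecreasing and left-continuous in $m$. From $X\geq-1$ and Jensen's inequality,
\begin{equation}\label{eq:K}
0\leq K(D,m)\leq\ln\frac2{1-m}\,,\qquad K(D,m)=0\ \text{ if $D$ has mean at least $m$}.
\end{equation}
When $\mu^*<1$, put $K_i=K(D_i,\mu^*)$ and $C(\D)=\sum_{i\neq i^*}\Delta_i/K_i$. The optimal regret of a consistent player acting alone is $(C(\D)+o(1))\ln T$~\cite{BK96,HT15}.

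\subsection*{Linear Contextual Model}

Here arm $i$ has a distribution $F_i$ on the closed unit ball of $\R^d$, and player $p$ has a fixed context $x_p\in\R^d$. A pull of arm $i$ by player $p$ yields $\langle\theta,x_p\rangle$ for a fresh $\theta\sim F_i$. The free rider knows the contexts and can rescale rewards, so we take the contexts to be unit vectors. Each player $p$ then faces a stochastic bandit with rewards in $[-1,1]$, whose means we call $\mu_{p,i}$, and the definition of a learner is unchanged. The symbols $i^*$, $\mu^*$, $\Delta_i$, and $\Delta$ refer to player~1, whose optimal arm is assumed unique. In this model we use a separate i.i.d.\ reward sequence for every player and arm.

\subsection*{Tools from Other Sources}

\begin{lemma}[Honda and Takemura~\cite{HT15}; see also~\cite{GHMS22}]\label{lem:dual}
For every distribution $D$ on $[-1,1]$ and $m\in(-1,1)$, $K(D,m)$ is the infimum of $\KL(D,D')$ over distributions $D'$ on $[-1,1]$ with mean greater than $m$.
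\end{lemma}

The usual statement has rewards in $[0,1]$ and allows $\lambda=1$. Ours follows by rescaling and by concavity in $\lambda$. With Pinsker's inequality, it gives $K_i\geq\Delta_i^2/2$.

\begin{lemma}[Hoeffding~\cite{Hoe63}]\label{lem:hoeffding}
If $X\in[-1,1]$, then $\E e^{\lambda(X-\E X)}\leq e^{\lambda^2/2}$ for all real $\lambda$. If $X_j\in[-1,1]$ are independent and $y>0$, then
\[
\Pr\Big(\sum_ja_j(X_j-\E X_j)\geq y\Big)\leq\exp\Big(-\frac{y^2}{2\sum_ja_j^2}\Big).
\]
\end{lemma}

In particular, fix $\eta>0$ and a bounded i.i.d.\ sequence. The last index at which its running mean differs from its expectation by at least $\eta$ has an exponential tail. Such a last index is taken to be $0$ if there is none.

\begin{lemma}[Change of measure; see~\cite{LR85,LS20}]\label{lem:com}
Suppose the players in a set $P$ draw their rewards from arm $i$ according to $D$. Let $\Pr'$ and $\E'$ describe the process in which they draw from $D'$ instead, where $D\ll D'$ and nothing else changes. Let $X_1,\ldots,X_N$ be the rewards they receive from arm $i$ in the first $t$ rounds. For every event $A$ determined by those rounds,
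\[
\Pr(A)=\E'\Big[\mathbf 1_A\prod_{s=1}^N\frac{dD}{dD'}(X_s)\Big].
\]
\end{lemma}

The number of players is immaterial here, since the factors contributed by the policies cancel from the likelihood ratio.

\section{Lower Bounds on Pooled Sample Counts}

We first determine how many samples a group of learners must produce. Say that a profile has \emph{reliability} $B\geq0$ if, on every bandit,
\[
\Pr\big(M_{i^*}^t\leq\ln^2t\big)\leq t^{-B+o(1)}.
\]
Every profile has reliability $0$, and the rates of learners add.

\begin{lemma}\label{lem:reliable}
A profile that contains learners of total rate $B$ has reliability $B$. A profile in which player~1 is consistent has reliability $1$.
\end{lemma}

\begin{proof}
By Markov's inequality, every player $p$ satisfies
\begin{equation}\label{eq:markov}
\Pr\big(N_{p,i^*}^t\leq t/2\big)\leq\frac{2R_p^t}{\Delta t}\,.
\end{equation}
For large $t$, the event $M_{i^*}^t\leq\ln^2t$ implies $N_{p,i^*}^t\leq t/2$ for all $p$. The learners are independent, so multiplying~\eqref{eq:markov} over them proves the first claim. Taking $p=1$ proves the second.
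\end{proof}

The next lemma turns a tail bound at each time into a bound on the shortfall over all times.

\begin{lemma}\label{lem:tail}
Let $N^t$ be nonnegative and nondecreasing in $t$. If $\Pr(N^t<\gamma'\ln t)=O((\ln t)^{-w})$ for some $w>1$, then $\E S^\infty(N,\gamma)<\infty$ for all $0<\gamma<\gamma'$.
\end{lemma}

\begin{proof}
Let $r=\gamma'/\gamma$ and $t_j=\lceil\exp(r^j)\rceil$ for $j\geq0$. If $t_j\leq t<t_{j+1}$, then $\gamma\ln t<\gamma r^{j+1}\leq\gamma'\ln t_j$. On this block of rounds, $(\gamma\ln t-N^t)_+$ is therefore at most $\gamma r^{j+1}$, and it vanishes unless $N^{t_j}<\gamma'\ln t_j$. Hence
\[
\E S^\infty(N,\gamma)\leq\gamma+\sum_{j\geq0}\gamma r^{j+1}\cdot O(r^{-jw})<\infty\,.\qedhere
\]
\end{proof}

The following theorem sharpens Theorem~4 of~\cite{JKL20}. Its proof is the change of measure of~\cite{LR85,BK96,SAE11}, with attention to the failure probability.

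\begin{theorem}\label{thm:counts}
Consider a profile with reliability $B>0$, a bandit with $\mu^*<1$, an arm $i\neq i^*$, and $0<\gamma<B/K_i$. Then $\Pr(M_i^t<\gamma\ln t)=O(t^{-\rho})$ for some $\rho>0$, and $\E S^\infty(M_i,\gamma)<\infty$.
\end{theorem}

\begin{proof}
Choose $\kappa$ with $K_i<\kappa<B/\gamma$. By Lemma~\ref{lem:dual}, some $D_i'$ has mean greater than $\mu^*$ and $\KL(D_i,D_i')<\kappa$. Mixing a small amount of $D_i$ into $D_i'$ preserves both properties, by convexity of $\KL$. We may thus assume that $\ell=\ln(dD_i/dD_i')$ is bounded above. For a large enough constant $J$, the bounded variables $Y_s=\max\{\ell(X_{i,s}),-J\}$ satisfy $0\leq\E Y_s<\kappa$.

For $s\leq\gamma\ln t$, the sum $Y_1+\cdots+Y_s$ can exceed $\kappa\gamma\ln t$ only by exceeding its mean by $(\kappa-\E Y_1)\gamma\ln t$. By Lemma~\ref{lem:hoeffding} and a union bound, this happens for some such $s$ with probability $O(t^{-\rho_0})$, where $\rho_0>0$.

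Let $\Pr'$ refer to the bandit with $D_i'$ in place of $D_i$. Split the event $M_i^t<\gamma\ln t$ according to whether the likelihood ratio in Lemma~\ref{lem:com} exceeds $t^{\kappa\gamma}$. This gives
\[
\Pr(M_i^t<\gamma\ln t)\leq O(t^{-\rho_0})+t^{\kappa\gamma}\,{\Pr}'(M_i^t<\gamma\ln t)\,.
\]
Arm $i$ is optimal under $\Pr'$, so the last term is at most $t^{\kappa\gamma-B+o(1)}$. Since $\kappa\gamma<B$, the first claim follows. For the second, apply the first with some $\gamma'\in(\gamma,B/K_i)$ and use Lemma~\ref{lem:tail}.
\end{proof}

\section{Free Riding on Stochastic Bandit Learners}

\subsection*{Bounded Regret at the Threshold}

The policy $\textsc{PooledKLUCB}_\varphi$ is specified by a function $\varphi:\{0,1,2,\ldots\}\to[0,\infty)$. In round $t+1$ it pulls an arm that maximizes
\[
U_i^t=\sup\big\{m\in[-1,1):M_i^t\,K(\hat D_{i,M_i^t},m)\leq\varphi(t)\big\}\,.
\]
The product is $0$ when $M_i^t=0$, and ties go to the lowest-numbered arm. By monotonicity and left-continuity, for $m\in[-1,1)$,
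\begin{equation}\label{eq:index}
U_i^t\geq m\quad\Longleftrightarrow\quad M_i^t\,K(\hat D_{i,M_i^t},m)\leq\varphi(t)\,.
\end{equation}
We say that the policy has \emph{slope} $\alpha$ if $\varphi(t)/\ln t\to\alpha$. Ordinary KL-UCB has slope $1$.

\begin{theorem}\label{thm:main}
Let player~1 use $\textsc{PooledKLUCB}_\varphi$ with slope $\alpha\in(0,1]$. Suppose the other players include learners of total rate $B\geq0$, and let the remaining policies be arbitrary. The following hold on every bandit.
\begin{enumerate}
\item[(a)] If $B\geq1$ and $\alpha<B$, then $R_1^T=O(1)$.
\item[(b)] If $\alpha=1$ and $\mu^*<1$, then $R_1^T\leq\big((1-B)_+\,C(\D)+o(1)\big)\ln T$.
\item[(c)] In all cases, $R_1^T=O(T^{1-\alpha}+\log T)$.
\end{enumerate}
\end{theorem}

Thus any fixed slope below $1$ gives bounded regret alongside every consistent learner. By part~(c), the regret when no learner is present can be held to an arbitrarily small power of $T$.

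For a learner that meets neither assumption of~\cite{JKL20}, take an asymptotically optimal policy and precede it by $\tau$ pulls of arm~1, where $\Pr(\tau\geq t)=1/(t\ln(et))$. The delay costs $O(\log\log T)$, so the policy remains asymptotically optimal. It pulls each suboptimal arm at most $(2/\Delta^2+o(1))\ln T$ times in expectation, which rules out the sample-count assumption. If arm~1 is suboptimal, its realized regret is linear with probability at least $1/(T\ln(eT))$, which rules out the tail assumption.

We prove Theorem~\ref{thm:main} through three lemmas. The first is a Chernoff bound that keeps track of an arbitrary accompanying event.

\begin{lemma}\label{lem:tilt}
In the setting of Lemma~\ref{lem:com}, let $D$ have mean $\mu$. Fix $\eta>0$ and $\sigma\in\{-1,1\}$, and take $D'(dx)\propto e^{\sigma\eta x}D(dx)$. Then the mean of $D'$ is within $\eta$ of $\mu$. Moreover, let $s>0$, and let $A$ be an event determined by the first $t$ rounds on which
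\[
N\geq s\qquad\text{and}\qquad\sigma\Big(\frac{X_1+\cdots+X_N}{N}-\mu\Big)\geq\eta\,.
\]
Then $\Pr(A)\leq e^{-s\eta^2/2}\,{\Pr}'(A)$.
\end{lemma}

\begin{proof}
The derivative of the tilted mean with respect to the tilting parameter is the variance of a distribution on $[-1,1]$, which is at most $1$. This proves the first claim. By Lemma~\ref{lem:hoeffding},
\[
\frac{dD}{dD'}(x)=e^{-\sigma\eta(x-\mu)}\,\E_{X\sim D}\,e^{\sigma\eta(X-\mu)}\leq\exp\big(-\sigma\eta(x-\mu)+\eta^2/2\big)\,.
\]
On $A$, the product in Lemma~\ref{lem:com} is therefore at most $\exp(-N\eta^2+N\eta^2/2)\leq e^{-s\eta^2/2}$.
\end{proof}

The second lemma bounds the probability of underestimating the best arm. Its exponent is strictly larger than the reliability of the profile, and this is what settles the case $B=1$.

\begin{lemma}\label{lem:under}
Let player~1 use $\textsc{PooledKLUCB}_\varphi$ with slope $\alpha>0$ in a profile with reliability $B$. Fix $m\in(\mu^*-\Delta,\mu^*)$ and let $A_t=\{U_{i^*}^t<m\}$. Almost surely, only finitely many $A_t$ occur. Furthermore, for some $\rho>0$,
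\[
\Pr(A_t)=O\big(t^{-\max\{\alpha,B\}-\rho}\big)\,.
\]
\end{lemma}

\begin{proof}
Put $\eta=\mu^*-m$ and $\Lambda=\ln\frac2{1-m}>0$. By~\eqref{eq:K} and~\eqref{eq:index}, on $A_t$ we have $M_{i^*}^t>\varphi(t)/\Lambda$, and the pooled sample mean of arm $i^*$ is below $\mu^*-\eta$. Since $\varphi(t)\to\infty$, the first claim follows from the strong law of large numbers.

Tilt arm $i^*$ for all players as in Lemma~\ref{lem:tilt}, with this $\eta$ and $\sigma=-1$. Let $G_t=A_t\cap\{M_{i^*}^t\leq\ln^2t\}$. Applying that lemma to $A_t\setminus G_t$ and to $G_t$ gives, for large $t$,
\begin{equation}\label{eq:split}
\Pr(A_t)\leq e^{-\eta^2(\ln^2t)/2}+e^{-\eta^2\varphi(t)/(2\Lambda)}\,{\Pr}'(G_t)\,.
\end{equation}

We bound $\Pr'(G_t)$ in two ways. The tilted bandit does not depend on $t$. In it, arm $i^*$ has mean at least $m>\mu^*-\Delta$, so it is still the unique optimal arm. Reliability therefore gives $\Pr'(G_t)\leq t^{-B+o(1)}$.

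The second bound is a deviation inequality of a standard type~\cite{CGMMS13,GHMS22}, which we derive by an expansion familiar from universal portfolios~\cite{CO96}. Under $\Pr'$, the variables $Y_u=(1-X_{i^*,u})/(1-m)$ are independent and nonnegative, with mean at most $1$. Fix $s$, and let $\bar Y_r$ be the average of $\prod_{u\in I}Y_u$ over the $r$-element sets $I\subseteq\{1,\ldots,s\}$. For every $\lambda\in[0,1)$,
\[
\prod_{u=1}^s(1-\lambda+\lambda Y_u)=\sum_{r=0}^s\binom sr\lambda^r(1-\lambda)^{s-r}\,\bar Y_r\leq\sum_{r=0}^s\bar Y_r\,.
\]
Taking the supremum over $\lambda$ and then the expectation shows that $\E'\exp(sK(\hat D_{i^*,s},m))\leq s+1$. By Markov's inequality,
\[
{\Pr}'(G_t)\leq\sum_{1\leq s\leq\ln^2t}(s+1)e^{-\varphi(t)}=t^{-\alpha+o(1)}.
\]
Substituting the better of the two bounds into~\eqref{eq:split} proves the lemma for any positive $\rho<\alpha\eta^2/(2\Lambda)$.
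\end{proof}

The third lemma charges the free rider's remaining suboptimal pulls to the other players' shortfall.

\begin{lemma}\label{lem:pulls}
Let player~1 use $\textsc{PooledKLUCB}_\varphi$ with slope $\alpha>0$. Let $\mu^*<1$, $i\neq i^*$, and $\gamma>\alpha/K_i$. There are $m\in(\mu^*-\Delta,\mu^*)$ and an integrable random variable $L$ such that, for all $T$,
\[
N_{1,i}^T\leq L+Z^T+S_i^T(\gamma)\,,\qquad\text{where }Z^T=\big|\{t<T:U_{i^*}^t<m\}\big|\,.
\]
\end{lemma}

\begin{proof}
Choose $\kappa$ with $\alpha/\gamma<\kappa<K_i$, and $c_0\geq0$ with $\varphi(t)/\kappa\leq\gamma\ln t+c_0$ for all $t\geq1$. By the definition of $K_i$ and continuity, there are $\lambda\in[0,1)$ and $m\in(\mu^*-\Delta,\mu^*)$ for which the bounded function $x\mapsto\ln(1-\lambda+\lambda\frac{1-x}{1-m})$ has mean greater than $\kappa$ under $D_i$. Its mean under $\hat D_{i,s}$ is a lower bound on $K(\hat D_{i,s},m)$. Hence the last index $s$ with $K(\hat D_{i,s},m)\leq\kappa$ is integrable. Call it $L_0$.

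Let $t+1\leq T$ be the last round in which player~1 pulls $i$ while $U_{i^*}^t\geq m$. If there is no such round, or if $t=0$, then $N_{1,i}^T\leq1+Z^T$. Otherwise $N_{1,i}^T\leq N_{1,i}^t+1+Z^T$ and $U_i^t\geq m$. By~\eqref{eq:index}, either $M_i^t\leq L_0$ or $M_i^t\leq\varphi(t)/\kappa$. In the latter case,
\[
N_{1,i}^t\leq c_0+\gamma\ln t-N_{-1,i}^t\leq c_0+S_i^T(\gamma)\,.
\]
The lemma follows with $L=L_0+c_0+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\mu^*=1$. Then $U_{i^*}^t=1$ for all $t$. Once an arm $i$ has produced a reward below $1$, we have $K(\hat D_{i,M_i^t},m)\to\infty$ as $m\to1$, so $U_i^t<1$. Each suboptimal arm is therefore pulled at most a geometrically distributed number of times, and $R_1^T=O(1)$.

Now let $\mu^*<1$. Fix $i\neq i^*$ and $\gamma>\alpha/K_i$, and apply Lemma~\ref{lem:pulls}. By Lemmas~\ref{lem:reliable} and~\ref{lem:under}, we always have $\E Z^T=O(T^{1-\alpha})$, and $\E Z^T=O(1)$ if $\max\{\alpha,B\}\geq1$. Since $S_i^T(\gamma)\leq\gamma\ln T$, part~(c) follows.

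If $B>0$, take $0<\gamma'<B/K_i$ and apply Theorem~\ref{thm:counts} to the profile consisting of the learners alone. They are self-reliant, so their counts have the same law in the full profile, and their total count is at most $N_{-1,i}^t$. Thus $\E S_i^\infty(\gamma')<\infty$. If $B=0$, the same holds with $\gamma'=0$. Since $S_i^T(\gamma)\leq(\gamma-\gamma')_+\ln T+S_i^\infty(\gamma')$, in parts~(a) and~(b) we obtain
\[
\E N_{1,i}^T\leq(\gamma-\gamma')_+\ln T+O(1)\,.
\]
For~(a), choose $\gamma=\gamma'$ strictly between $\alpha/K_i$ and $B/K_i$. For~(b), let $\gamma\to1/K_i$ and $\gamma'\to B/K_i$. Multiplying by $\Delta_i$ and summing over $i$ completes the proof.
\end{proof}

\subsection*{The Sharp Sample-Count Condition}

With slope $1$, the free rider needs no regret guarantee from anyone. Its regret is then governed by the shortfall, and no consistent policy does better to first order.

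\begin{theorem}\label{thm:shortfall}
Fix arbitrary policies for players $2,\ldots,n$ and a bandit with $\mu^*<1$.
\begin{enumerate}
\item[(a)] If player~1 uses $\textsc{PooledKLUCB}_\varphi$ with slope $1$, and $\gamma_i>1/K_i$ for all $i\neq i^*$, then
\[
R_1^T\leq\sum_{i\neq i^*}\Delta_i\,\E S_i^T(\gamma_i)+O(1)\,.
\]
\item[(b)] If player~1 is consistent in the profile, and $0<\gamma_i<1/K_i$ for all $i\neq i^*$, then
\[
R_1^T\geq\sum_{i\neq i^*}\Delta_i\,\E S_i^T(\gamma_i)-O(1)\,.
\]
\end{enumerate}
In particular, if the other players are self-reliant, then the optimal regret of a consistent free rider is $\sum_{i\neq i^*}\Delta_i\,\E S_i^T(1/K_i)+o(\log T)$, and slope $1$ attains it.
\end{theorem}

\begin{proof}
Part~(a) follows from Lemmas~\ref{lem:under} and~\ref{lem:pulls} with $\alpha=1$. In part~(b), the profile has reliability $1$, so $S^\infty(M_i,\gamma_i)$ is integrable by Theorem~\ref{thm:counts}. For $t\leq T$,
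\[
\gamma_i\ln t-N_{-1,i}^t=(\gamma_i\ln t-M_i^t)+N_{1,i}^t\leq S^\infty(M_i,\gamma_i)+N_{1,i}^T\,.
\]
Hence $\E N_{1,i}^T\geq\E S_i^T(\gamma_i)-O(1)$, which proves~(b).

If the other players are self-reliant, the law of $S_i^T$ does not depend on player~1's policy. The last claim then follows from $|S_i^T(\gamma)-S_i^T(\gamma')|\leq|\gamma-\gamma'|\ln T$, since slope $1$ is consistent by Theorem~\ref{thm:main}(c).
\end{proof}

\begin{corollary}\label{cor:counts}
Fix a bandit with $\mu^*<1$. Suppose that for each $i\neq i^*$ there are $\gamma_i>1/K_i$ and $w>1$ with
\[
\Pr\big(N_{-1,i}^t<\gamma_i\ln t\big)=O\big((\ln t)^{-w}\big)\,.
\]
Then $\textsc{PooledKLUCB}_\varphi$ with slope $1$ has $O(1)$ regret. If instead we allow some $\gamma_i<1/K_i$, or allow $w=1$, then there is a self-reliant player satisfying the condition alongside whom every consistent free rider has unbounded regret on this bandit.
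\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:tail} and Theorem~\ref{thm:shortfall}(a). For the others, let $n=2$. By Theorem~\ref{thm:shortfall}(b) and monotone convergence, it suffices to make $\E S_i^\infty(\gamma)$ infinite for some $i\neq i^*$ and $\gamma<1/K_i$.

If $\gamma_i<1/K_i$, let player~2 follow a fixed schedule with $N_{2,i}^t=\lceil\gamma_i\ln t\rceil$ for large $t$, cycling through the other arms in the remaining rounds. Then $S_i^\infty(\gamma)=\infty$ for all $\gamma>\gamma_i$.

For $w=1$, fix $i\neq i^*$. Let player~2 draw $\tau$ with $\Pr(\tau\geq t)=1/\ln(et)$, avoid arm $i$ through round $\tau$, and cycle through all arms afterward. For large $t$, a count can be below its logarithmic target only if $\tau\geq t/2$, so the condition holds with $w=1$. But $S_i^\infty(\gamma)\geq\gamma\ln\tau$ and $\E\ln\tau=\infty$.
\end{proof}

\subsection*{Limits of Free Riding}

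We next show that the threshold in Theorem~\ref{thm:main}(a) and the constant in Theorem~\ref{thm:main}(b) are optimal, even for a free rider who knows the learners' policies.

\begin{theorem}\label{thm:threshold}
Let $\beta_2,\ldots,\beta_n>0$ have sum $B<1$. There are learners with these rates such that, whenever player~1 is consistent in the resulting profile,
\[
\liminf_{T\to\infty}\frac{R_1^T}{\ln T}\geq(1-B)\,C(\D)
\]
on every bandit with $\mu^*<1$. In particular, no policy has bounded regret on all bandits alongside these learners.
\end{theorem}

\begin{proof}
Let each player $p\geq2$ run $\textsc{PooledKLUCB}$ on its own data only, with any exploration function of slope $\beta_p$. By Theorem~\ref{thm:main}(c) with $n=1$, player $p$ is a learner with rate $\beta_p$.

Fix a bandit with $\mu^*<1$ and an arm $i\neq i^*$, and apply Lemma~\ref{lem:pulls} to player $p$ alone. The variable $L$ is almost surely finite, and so is $\sup_TZ^T$ by Lemma~\ref{lem:under}. Hence $\limsup_TN_{p,i}^T/\ln T\leq\beta_p/K_i$ almost surely. Summing over $p$ shows that, in the full profile,
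\[
\liminf_{T\to\infty}\frac{S_i^T(\gamma_i)}{\ln T}\geq\gamma_i-\frac B{K_i}\qquad\text{almost surely}
\]
for every $\gamma_i>0$. Now apply Fatou's lemma and Theorem~\ref{thm:shortfall}(b), and let $\gamma_i$ increase to $1/K_i$. Finally, a policy with bounded regret on all bandits would be consistent and would violate the resulting bound.
\end{proof}

When $B>1$, slope $1$ gives bounded regret, and it remains consistent if the learners turn out to be absent. When $B=1$, no policy has both properties.

\begin{theorem}\label{thm:trust}
Let $n=2$, and fix a policy for player~1 that is consistent alongside every self-reliant player~2. For every bandit with $\mu^*<1$ and every function $h(T)=o(\log T)$, there is a learner with rate $1$ alongside whom $R_1^T\geq h(T)$ for infinitely many $T$.
\end{theorem}

\begin{proof}
Player~2 will run $\textsc{PooledKLUCB}$ on its own data. We construct functions $\varphi_j$ and times $0=T_0<T_1<\cdots$ inductively. For $j\geq1$, let $\varphi_j$ agree with $\varphi_{j-1}$ for $t<T_{j-1}$, and let $\varphi_j(t)=(1-2^{-j})\ln(t+1)$ for $t\geq T_{j-1}$. When player~2 uses $\varphi_j$, the proof of Theorem~\ref{thm:threshold} gives $\liminf_TR_1^T/\ln T\geq2^{-j}C(\D)>0$. We can therefore choose $T_j>T_{j-1}$ with $R_1^{T_j}\geq h(T_j)$.

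The pointwise limit $\varphi$ has slope $1$, so by Theorem~\ref{thm:main}(c) it defines a learner with rate $1$. It agrees with $\varphi_j$ for $t<T_j$, so the first $T_j$ rounds have the same law under $\varphi$ as under $\varphi_j$. Thus $R_1^{T_j}\geq h(T_j)$ for every $j$.
\end{proof}

\section{Free Riding on Contextual Bandit Learners}

As in~\cite{JKL20}, the free rider will estimate its own means by combining other players' sample means. A \emph{representation} is a vector $\bc\in\R^n$ with $\sum_pc_px_p=x_1$. By linearity, it satisfies $\sum_pc_p\mu_{p,i}=\mu_{1,i}$ for every arm $i$. Call $\bc$ \emph{basic} if the contexts indexed by its support are linearly independent. There are finitely many basic representations, and $(1,0,\ldots,0)$ is one of them. Let $\cC$ be any finite set of representations that contains all the basic ones.

Write $\hat\mu_{p,i}^t$ for player $p$'s sample mean on arm $i$ after $t$ rounds. For each arm $i$, the policy $\textsc{SpanUCB}_\varphi$ finds a representation $\bc$ attaining
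\[
v_i^t=\min_{\bc\in\cC}\ \sum_{p\in\supp\bc}\frac{c_p^2}{N_{p,i}^t}
\]
and forms the estimate $\tilde\mu_i^t=\sum_{p\in\supp\bc}c_p\hat\mu_{p,i}^t$. In round $t+1$ it pulls an arm that maximizes
\[
V_i^t=\max\{\tilde\mu_i^t,-1\}+\sqrt{2\varphi(t)v_i^t}\,.
\]
A zero count makes the corresponding sum infinite, and $V_i^t=\infty$ if $v_i^t=\infty$.

\begin{theorem}\label{thm:context}
Fix a contextual bandit, and let player~1 use $\textsc{SpanUCB}_\varphi$. Then $R_1^T=O(1)$ in each of the following cases.
\begin{enumerate}
\item[(a)] We have $\varphi(t)=\ln(t+1)$. For each $i\neq i^*$ there are $\bc\in\cC$ with $c_1=0$, numbers $\gamma_p>0$, and $w>1$ such that
\[
\sum_{p\in\supp\bc}\frac{c_p^2}{\gamma_p}<\frac{\Delta_i^2}2
\qquad\text{and}\qquad
\Pr\big(N_{p,i}^t<\gamma_p\ln t\big)=O\big((\ln t)^{-w}\big)\ \text{ for }p\in\supp\bc\,.
\]
\item[(b)] We have $\varphi(t)=\sqrt{\ln(t+1)}$. There is a set $Q\subseteq\{2,\ldots,n\}$ of learners, where the policy of $p\in Q$ has regret at most $T^{1-\beta_p}(\ln T)^{O(1)}$ on every stochastic bandit and $\beta_p\in(0,1]$. Each $p\in Q$ has $i^*$ as its unique optimal arm, with $\mu_{p,i^*}<1$. Finally,
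\[
x_1\in\spn\{x_p:p\in Q\setminus Q'\}\qquad\text{for every $Q'\subseteq Q$ with }\sum_{p\in Q'}\beta_p<1\,.
\]
\end{enumerate}
\end{theorem}

With a common value of $\gamma_p$, part~(a) asks for $\gamma>2\|\bc\|_2^2/\Delta_i^2$ and $w>1$. In the same units, Theorem~9 of~\cite{JKL20} asks for $\gamma>8\|\bc\|_2^2/\Delta^2$ and $w>2$, and its policy takes $\gamma$ as an input. In part~(b), the free rider need not know $Q$. For learners with logarithmic regret, the spanning condition says only that $x_1\in\spn\{x_p:p\in Q\}$. For identical contexts, it reduces to $\sum_p\beta_p\geq1$.

\begin{proof}
Let $a$ be the smallest nonzero $c_p^2$ over $\bc\in\cC$, and let $b=\max_{\bc\in\cC}\|\bc\|_1$. Whenever $v_i^t$ is finite, the representation $\bc$ chosen for arm $i$ satisfies
\begin{equation}\label{eq:support}
N_{p,i}^t\geq a/v_i^t\geq aN_{1,i}^t\qquad\text{for all }p\in\supp\bc\,.
\end{equation}
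The second inequality holds because $(1,0,\ldots,0)\in\cC$.

Fix a sufficiently small $\delta\in(0,\Delta/2)$, as specified below, and $0<\eta\leq\delta/(2b)$. In case~(b), also take $\eta$ smaller than the gap of every player in $Q$. Let $L$ be the last index $s$ such that, for some $p$ and $i$, the mean of the first $s$ entries of $p$'s sequence for arm $i$ differs from $\mu_{p,i}$ by at least $\eta$. Then $\Pr(L\geq s)=O(e^{-\eta^2s/2})$. Let $A_t=\{V_{i^*}^t<\mu^*-\delta\}$, and let $Z$ be the number of these events that occur.

Suppose player~1 pulls $i\neq i^*$ in round $t+1$, that $A_t$ fails, and that $N_{1,i}^t>L/a$. By~\eqref{eq:support}, $|\tilde\mu_i^t-\mu_{1,i}|\leq b\eta\leq\delta$. Since $V_i^t\geq\mu^*-\delta$, it follows that
\begin{equation}\label{eq:wide}
2\varphi(t)v_i^t\geq(\Delta_i-2\delta)^2\,.
\end{equation}
As $v_i^t\leq1/N_{1,i}^t$, this forces $N_{1,i}^t\leq2\varphi(t)/(\Delta_i-2\delta)^2$. Let $\tau_i$ be the supremum of the times $t\geq1$ at which~\eqref{eq:wide} holds, or $1$ if there are none. In both cases $\varphi(t)\leq1+\ln t$ for $t\geq1$, so for all $T$,
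\[
N_{1,i}^T\leq1+Z+\frac La+\frac{2(1+\ln\tau_i)}{(\Delta_i-2\delta)^2}\,.
\]
It remains to show that $\ln\tau_i$ and $Z$ are integrable.

\medskip\noindent\emph{Bounding $\tau_i$.}
In both cases there are $\bc\in\cC$ and numbers $\gamma_p>0$ for which
\[
W=\max_{p\in\supp\bc}S^\infty(N_{p,i},\gamma_p)/\gamma_p
\]
is integrable. In case~(a), decrease the given $\gamma_p$ slightly, keeping the strict inequality, and use Lemma~\ref{lem:tail}. In case~(b), taking $Q'=\emptyset$ gives a basic representation supported on $Q$. Arm $i$ is suboptimal for each $p\in Q$, so Theorem~\ref{thm:counts} applies to $p$ alone and supplies $\gamma_p$.

Let $\bar v=\sum_{p\in\supp\bc}c_p^2/\gamma_p$ and $\epsilon\in(0,1)$. Since $N_{p,i}^t\geq\gamma_p(\ln t-W)$, whenever $\ln t>W/\epsilon$ we have
\[
2\varphi(t)v_i^t\leq\frac{2\bar v}{1-\epsilon}\cdot\frac{\varphi(t)}{\ln t}\,.
\]
The right side tends to $2\bar v/(1-\epsilon)$ in case~(a), where $2\bar v<\Delta_i^2$, and to $0$ in case~(b). Neither $\bar v$ nor $W$ depends on $\delta$. We take $\delta$ and $\epsilon$ small enough that the limit is below $(\Delta_i-2\delta)^2$ for every $i\neq i^*$. Then $\ln\tau_i\leq W/\epsilon+O(1)$, which is integrable.

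\medskip\noindent\emph{Bounding $Z$.}
The event $A_0$ is empty. On $A_t$ with $t\geq1$, the definition of $V_{i^*}^t$ gives
\begin{equation}\label{eq:low}
v_{i^*}^t<2/\varphi(t)\qquad\text{and}\qquad\tilde\mu_{i^*}^t-\mu^*<-\delta-\sqrt{2\varphi(t)v_{i^*}^t}\,.
\end{equation}

In case~(a), suppose that $A_t$ occurs and $L\leq\ln^2t$. Let $\bc$ be the representation chosen for $i^*$, and let $P$ consist of the players in its support whose counts $s_p=N_{p,i^*}^t$ are at most $\ln^2t$. Put $u=\sum_{p\in P}c_p^2/s_p\leq v_{i^*}^t$. Players outside $P$ contribute at most $b\eta\leq\delta/2$ to the estimation error. So $P$ is nonempty, and
\[
\sum_{p\in P}c_p\big(\hat\mu_{p,i^*}^t-\mu_{p,i^*}\big)<-\delta/2-\sqrt{2\varphi(t)u}\,.
\]
For a fixed choice of $\bc$, $P$, and $(s_p)$ with $u<2/\varphi(t)$, this is an event about fixed entries of independent reward sequences. By Lemma~\ref{lem:hoeffding}, its probability is at most
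\[
\exp\Big(-\varphi(t)-\frac{\delta^2}{8u}\Big)\leq t^{-1-\delta^2/16}.
\]
There are at most $|\cC|(1+\ln^2t)^n$ choices, and $\Pr(L>\ln^2t)$ is summable. Hence $\E Z<\infty$.

In case~(b), \eqref{eq:support} and~\eqref{eq:low} show that on $A_t$ some player $p$ satisfies
\begin{equation}\label{eq:witness}
|\hat\mu_{p,i^*}^t-\mu_{p,i^*}|\geq\eta\qquad\text{and}\qquad L\geq N_{p,i^*}^t\geq a/v_{i^*}^t>a\varphi(t)/2\,.
\end{equation}
Let $G_t$ be the event that the players $q\in Q$ with $N_{q,i^*}^t\leq t/2$ have total rate at least $1$. If $G_t$ fails, the spanning condition gives a basic representation whose counts on arm $i^*$ all exceed $t/2$, so $v_{i^*}^t\leq2b^2/t$. By~\eqref{eq:witness}, the event $A_t\setminus G_t$ can occur only for $t\leq2b^2L/a$. These events therefore contribute an integrable amount to $Z$.

To bound $\Pr(A_t\cap G_t)$, take a union bound over the player $p$ in~\eqref{eq:witness} and the sign of its error. Apply Lemma~\ref{lem:tilt}, tilting only the rewards that player $p$ receives from arm $i^*$. The tilted process need not come from a contextual bandit. Nevertheless, the players in $Q$ remain independent, and by the choice of $\eta$ each faces a stochastic bandit with unique optimal arm $i^*$. Multiplying~\eqref{eq:markov} over the members of a subset of $Q$ with total rate at least $1$, and summing over such subsets, gives $\Pr'(G_t)\leq(\ln t)^{O(1)}/t$. Therefore
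\[
\Pr(A_t\cap G_t)\leq2n\exp\Big(-\frac{a\eta^2}4\sqrt{\ln t}\Big)\,\frac{(\ln t)^{O(1)}}t\,.
\]
This is summable in $t$, so $\E Z<\infty$ in this case as well.
\end{proof}

\section{Conclusion}

With bounded rewards, a consistent self-reliant learner whose actions and rewards are public cannot prevent an observer from achieving constant regret, however it schedules its exploration. For weaker learners, the rates add, and in the worst case the free rider pays exactly the share of the optimal regret that they leave uncovered.

Several questions remain. We have not optimized the constant in Theorem~\ref{thm:main}(a), and we do not know its best dependence on the gaps for learners with a finite-time guarantee. Lemma~\ref{lem:under} uses bounded rewards to ensure that dismissing an arm takes logarithmically many samples, so Gaussian rewards would need another argument. Finally, our contextual conditions are only sufficient, and a contextual counterpart of Theorem~\ref{thm:shortfall} is open.

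\end{document}
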